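# Min-Max Optimization with Half the Gradients: Beating the $d\sqrt\kappa$ Query Bound for One-Sided Black Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

A min-max problem is a *one-sided black box* if the optimizer can query $f(x,y)$ and its gradient in $y$, but not its gradient in $x\in\mathbb R^d$. For smooth nonconvex–strongly-concave problems with condition number $\kappa$, an optimal first-order method run on finite differences finds an $\epsilon$-stationary point with about $d\sqrt\kappa/\epsilon^2$ queries. We ask whether the white-box side can lower the cost of the black-box side, and show that it can:
$$\tilde O\big((d\kappa^{1/3}+d^{5/6}\kappa^{1/2})/\epsilon^2\big)$$
queries suffice. The bound counts every $y$-gradient, does not depend on the dimension of $y$, allows constraints on both variables, and needs no smoothness beyond a Lipschitz gradient. The algorithm predicts the missing gradient from differences of the available one. A Gaussian variance inequality shows that concavity in $y$ makes this prediction accurate.

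## 1 Introduction

Zeroth-order (ZO) methods replace gradients by function values, and they typically cost the dimension times as much as their first-order (FO) counterparts. Motivated by attacks on black-box classifiers, Liu et al. (2020) studied constrained min-max problems in two settings. In the two-sided setting no gradient is available. In the one-sided setting only the gradient in the minimization variable $x$ is missing. Their algorithm, ZO-Min-Max, uses $\nabla_y f$ for the ascent step and estimates $\nabla_x f$ from values alone.

The two gradients, however, come from one function. The response of $\nabla_y f$ to a change in $x$ is the transpose of the response of $\nabla_x f$ to a change in $y$. This suggests a question about the one-sided setting:

> Can the available gradient stand in for part of the missing one, so that the query complexity drops below the dimension times the FO complexity?

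There is reason for doubt. If $\nabla f$ is only Lipschitz, the cross derivative at one point need not resemble the cross derivative nearby. Nevertheless the answer is yes.

**Contribution.**

(*i*) We give an algorithm, Cross-Min-Max, that improves the bound $d\sqrt\kappa/\epsilon^2$ by a factor $\min\{d,\kappa\}^{1/6}$, up to logarithms (Theorem 2).

(*ii*) We prove a variance inequality for nonnegative functions of two Gaussian vectors (Lemma 4). It implies that $2d$ gradients in $y$ give a useful linear model of $\nabla_x f$ without any continuity of the Hessian.

(*iii*) For merely concave inner problems we improve $d\epsilon^{-5/2}$ to $d\epsilon^{-7/3}+d^{5/6}\epsilon^{-5/2}$ (Corollary 1).

## 2 Related Work

**FO min-max optimization.** Lin et al. (2020) find an $\epsilon$-stationary point with $\tilde O(\sqrt\kappa/\epsilon^2)$ gradients. This dimension-free rate is optimal up to logarithms (Zhang et al., 2021; Li et al., 2021), also for randomized algorithms (Wu et al., 2026).

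**Gradient-free and mixed-oracle optimization.** The guarantee of Liu et al. (2020) amounts to $O(d\epsilon^{-4})$ queries for a deterministic objective and fixed $\kappa$. Mixed oracles were studied further by Sadiev et al. (2021) and Gladin et al. (2021). We know two earlier ways to obtain a bound of order $\epsilon^{-2}$ that is free of the dimension of $y$.

- Finite differences in an optimal FO method give $\tilde O(d\sqrt\kappa/\epsilon^2)$.
- For small $d$, finite differences in the cutting-plane method of Fomin and Gasnikov (2026), applied to proximal subproblems, give $\tilde O((d^2+\sqrt{d\kappa})/\epsilon^2)$.

For large $\kappa$, our bound improves on both once $d\gg\kappa^{3/7}$.

For ordinary strongly convex minimization from values no such saving exists: Dorn et al. (2026) prove the lower bound $\Omega(d\min\{d,\sqrt\kappa\})$. Their mixed-oracle lower bounds put the ill-conditioning inside the black-box block. In our problem it enters through the coupling with the white-box block.

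**Borrowed techniques.** We use Gaussian smoothing (Nesterov and Spokoiny, 2017), shrinkage toward the initial point (Halpern, 1967), and a trailing proximal center as in smoothed descent-ascent (Zhang et al., 2020). Snapshot control variates are due to Johnson and Zhang (2013), and Hessian-corrected ones to Gower et al. (2018). Lemma 1 applies the idea of simulating a noisy channel by rejection sampling (Harsha et al., 2010). Lemma 4 adapts the argument behind Glaeser's (1963) inequality for nonnegative functions. The outer proximal reductions are standard (Lin et al., 2020; Zhang et al., 2021).

## 3 Problem Setup

We consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\tag{1}$$
where $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^{d_y}$ are known compact convex sets. A **query** at $(x,y)\in\mathbb R^d\times\mathcal Y$ returns $f(x,y)$ and $\nabla_y f(x,y)$ exactly. We write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The symbols $\lesssim$ and $C$ stand for absolute constants. The symbol $\tilde O$ also hides powers of logarithms of the parameters, but nothing that depends on $d_y$.

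**The normalized subproblem.** Problem (1) will be reduced to the following class. For $\kappa\ge1$, let $\mathcal F(\kappa)$ consist of the differentiable functions $\phi$ on $\mathbb R^{d}\times\mathbb R^{d_y}$ such that:

- $\phi(\cdot,y)$ is $1$-strongly convex with $3$-Lipschitz gradient;
- $\phi(x,\cdot)$ is $1$-strongly concave with $\kappa$-Lipschitz gradient;
- $\nabla_x\phi$ is $\sqrt\kappa$-Lipschitz in $y$, and $\nabla_y\phi$ is $\sqrt\kappa$-Lipschitz in $x$.

Let $z^*$ be the saddle point of $\phi$ on $\mathcal Z$. The class is invariant under $\phi\mapsto\rho^{-2}\phi(z_0+\rho\,\cdot)$. In Section 4 and in the lemmas we therefore assume $0\in\mathcal Z$ and $\|z^*\|\le1$. One *round* of the algorithm aims to come within $1/8$ of $z^*$.

## 4 Cross-Min-Max: A Framework for One-Sided Black Boxes

Fix $c=10^{-6}$ and set
$$\mu=\frac{c}{\sqrt d},\quad \sigma=\mu\kappa^{-1/6},\quad \eta=\frac{c\,\kappa^{-4/3}}{16},\quad P=\lceil3\kappa\rceil,\quad T=\Big\lfloor\frac4\eta\ln\frac1{c\eta}\Big\rfloor,\quad \lambda_t=\min\{1,e^{-\eta t/4}\}.\tag{2}$$

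**Randomized gradient estimator.** A forward difference with step $s$ approximates $\langle u,\nabla_x\phi\rangle$ within $\frac32s\|u\|^2$. So two queries give a directional derivative to any prescribed accuracy. We use these to produce a gradient with Gaussian noise.

**Lemma 1.** *Let $v\in\mathbb R^d$ be unknown, and suppose $\langle u,v\rangle$ can be measured for any $u$ to any prescribed accuracy. For $\delta\in(0,1/2)$, one can output a vector whose law is within total variation $C\delta$ of $N(v,I)$, using $O((1+\|v\|^2)\ln^2(d/\delta))$ measurements in expectation.*

**Proof:** See Appendix B.2. $\square$

We apply Lemma 1 to the scaled difference between the gradient and a prediction of it. The prediction then affects the cost of a step but, up to the total variation error, not its law.

**Cross-derivative estimator.** Let $u_1,\dots,u_d$ be a uniformly random orthonormal basis. Independently, let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^d$, conditioned on $\chi^2\ge d/4$. At a point $z'=(x',y')$ define
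$$\hat A(z')=\sum_{i=1}^d u_i\,\frac{\big[\nabla_y\phi(x'+\mu\chi u_i,y')-\nabla_y\phi(x'-\mu\chi u_i,y')\big]^{\top}}{2\mu\chi}.\tag{3}$$
This takes $2d$ queries. The step $\mu\chi$ is deliberately of constant order.

**Algorithmic framework.** The state is $W=(z,a)$, where $a$ trails $z$. For $\xi\in\mathbb R^d$ put
$$F_\xi(z)=(\nabla_x\phi,-\nabla_y\phi)(x+\mu\xi,y),\qquad S_\xi(z,a)=\Big(z-\eta F_\xi(z)-\frac{z-a}P,\ a+\frac{z-a}P\Big).$$
Let $\Pi$ project $z$ onto $\mathcal Z$ and leave $a$ unchanged. The **reference process** is
$$U_t=\Pi\big(S_{\xi_t}(W_t)+\sigma\sqrt{\lambda_t}\,\omega_t\big),\qquad W_{t+1}=(1-\lambda_t)U_t.\tag{4}$$
Here $\xi_t,\omega_t\sim N(0,I_d)$ are independent, and $\omega_t$ is added to the $x$-block of $z$ only. We let (4) hold for all integers $t<T$, so $W_t=0$ for $t\le1$.

The algorithm simulates two independent runs of (4), written $z_t$ and $z'_t$. It draws $o$ uniformly from $\{0,\dots,P-1\}$ and takes *snapshots* at the times $k\equiv o\pmod P$. At a snapshot it computes $\hat A(z'_k)$ and, by coordinate differences, a vector $\hat G_k$ with $\|\hat G_k-\nabla_x\phi(z_k)\|\le1$.

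At time $t$, let $k=t-j$ be the latest snapshot and put $\theta=j/P\in[0,1)$. For a sequence $q$, the error of linear extrapolation from the last two snapshots is
$$\mathcal D_tq=q_t-(1+\theta)q_{t-j}+\theta q_{t-j-P}.$$
The first run predicts its $x$-gradient by
$$p_t=(1+\theta)\hat G_k-\theta\hat G_{k-P}+\hat A(z'_k)\,\mathcal D_ty.\tag{5}$$
It then applies Lemma 1 to
$$v_t=-\frac{\eta}{\sigma\sqrt{\lambda_t}}\,e_t,\qquad e_t=\nabla_x\phi(x_t+\mu\xi_t,y_t)-p_t.\tag{6}$$
If the output is $v_t+\omega_t$, then $-\eta p_t+\sigma\sqrt{\lambda_t}(v_t+\omega_t)$ is exactly the gradient-plus-noise term that (4) needs in the $x$-block. The second run is symmetric. Pseudocode is in Appendix A.

**Why should the prediction work?** The gradient $\nabla_x\phi$ is $\sqrt\kappa$-Lipschitz in $y$, so it amplifies both the drift and the random fluctuation of $y_t$. Extrapolation handles the drift, because the trailing center makes the mean trajectory nearly straight. The matrix $\hat A$ handles the fluctuation. It may be badly wrong in some directions, but concavity limits how many, and the fluctuation cannot concentrate on a few directions. Building $\hat A$ on the other run keeps it independent of that fluctuation.

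## 5 Convergence Rate Analysis

For problem (1) we assume the following, with known constants.

**A1:** For every $x\in\mathbb R^d$, the function $f(x,\cdot)$ is $\gamma$-strongly concave. The sets $\mathcal X,\mathcal Y$ have diameter at most $R$. With $h(x)=\max_{y\in\mathcal Y}f(x,y)$, the initial point $x_0\in\mathcal X$ satisfies $h(x_0)-\min_{\mathcal X}h\le\Delta$, where $\Delta>0$.

**A2:** $\nabla f$ is $L$-Lipschitz on $\mathbb R^{d+d_y}$.

For (1) we set $\kappa=L/\gamma$ and write $y^*(x)$ for the inner maximizer. Following Liu et al. (2020), for any fixed $\alpha,\beta>0$ we measure stationarity by
$$\mathcal G(x,y)=\begin{bmatrix}\alpha^{-1}\big(x-\mathrm{proj}_{\mathcal X}(x-\alpha\nabla_xf(x,y))\big)\\ \beta^{-1}\big(y-\mathrm{proj}_{\mathcal Y}(y+\beta\nabla_yf(x,y))\big)\end{bmatrix}.$$

We first analyze one round for $\phi\in\mathcal F(\kappa)$. The smoothed function $g(z)=\mathbb E\,\phi(x+\mu\xi,y)$ also lies in $\mathcal F(\kappa)$. Put
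$$G=\nabla_xg,\qquad F=\mathbb E F_\xi,\qquad \mathcal E(z,z')=\langle F(z)-F(z'),z-z'\rangle\ge\|z-z'\|^2.$$
A bar denotes expectation, and $\mathrm{Av}(q_t)=\frac1T\sum_{t=0}^{T-1}\frac{\eta}{\lambda_t}q_t$.

**Properties of the reference process.** The process converges and depends only weakly on its noise.

**Lemma 2.** *The process (4) satisfies $\mathbb E\|W_t\|^2\lesssim1$, $\mathbb E\|U_t\|^2\lesssim1$ and $\Pr(\|z_T-z^*\|>1/8)\le1/20$. Each $W_t$ is a $\sqrt2\sigma$-Lipschitz function of $(\xi_k,\omega_k)_{0\le k<t}$.*

**Proof:** See Appendix B.3. $\square$

Independent runs also stay close in the sense of $\mathcal E$, and the mean trajectory can be extrapolated.

**Lemma 3.** *Fix $0\le j<P$, and use this $j$ in $\mathcal D_t$ for every $t$. Let $z'$ be an independent run, and let $w_t$ be the maximum of $\mathbb E\,\mathcal E(z_k,z'_l)$ over $k,l\in\{t,t-j,t-j-P\}$. Then*
$$\mathrm{Av}(w_t)\lesssim\kappa^{-1/3},\qquad \mathrm{Av}(\|\mathcal D_t\bar z\|^2)\lesssim\kappa^{-1}.$$

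**Proof:** See Appendix B.4. $\square$

**Accuracy of the cross-derivative estimator.** The next inequality says that a nonnegative function with a small mean has little interaction between its two arguments.

**Lemma 4.** *Let $H:\mathbb R^d\times\mathbb R^n\to[0,\infty)$ be continuous with polynomial growth, and suppose that for some $\Lambda>0$*
$$|H(\xi,\omega)-H(\xi',\omega)-H(\xi,\omega')+H(\xi',\omega')|\le\Lambda\|\xi-\xi'\|\,\|\omega-\omega'\|.$$
*For independent standard Gaussian $\xi,\omega$, let $N=H-\mathbb E_\xi H-\mathbb E_\omega H+\mathbb EH$. Then for all $\tau\in(0,1]$,*
$$\mathbb EN^2\le4\Lambda\,\mathbb EH\,\ln(1/\tau)+\tau\Lambda^2d.$$

**Proof:** See Appendix B.5. $\square$

We apply it to the gap between $\phi$ and its tangent plane in $y$, which is nonnegative by concavity.

**Lemma 5.** *Fix $z'$ and let $\hat A=\hat A(z')$. Then $\mathbb E\|\hat Av\|^2\lesssim\kappa\|v\|^2$ for every fixed $v$. If $z=(x,y)$ is a $\sqrt2\sigma$-Lipschitz function of a standard Gaussian vector independent of $\hat A$, then*
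$$\mathbb E\big\|G(z)-\mathbb EG(z)-\hat A(y-\bar y)\big\|^2\lesssim1+\kappa^{1/3}\ln(2\kappa)\,\mathbb E\,\mathcal E(z,z').$$

**Proof:** See Appendix B.6. $\square$

**Query complexity.** The factors $\kappa^{1/3}$ and $\kappa$ in Lemma 5 cancel the two bounds in Lemma 3. This gives $\mathrm{Av}(\mathbb E\|e_t\|^2)=\tilde O(1)$, which determines the cost of a round.

**Lemma 6.** *One round makes $\tilde O((d+\kappa)\kappa^{1/3})$ queries. With probability at least $3/4$ it returns $z\in\mathcal Z$ with $\|z-z^*\|\le1/8$.*

**Proof:** See Appendix B.7. $\square$

Restarts give high accuracy, and an accelerated outer loop handles the case $\kappa>d$.

**Theorem 1.** *Let $\phi\in\mathcal F(\kappa)$, and let $\mathcal Z$ have diameter at most $\rho$. For $\zeta\in(0,\rho)$ and $\delta\in(0,1)$, one can find $z\in\mathcal Z$ with $\|z-z^*\|\le\zeta$, with probability at least $1-\delta$, using*
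$$\big(d\kappa^{1/3}+d^{5/6}\kappa^{1/2}\big)\cdot\mathrm{polylog}\big(2d\kappa\rho/(\zeta\delta)\big)$$
*queries.*

**Proof:** See Appendix B.8. $\square$

**Theorem 2.** *Under A1–A2, for $\epsilon>0$ and $\delta\in(0,1)$, Cross-Min-Max makes*
$$\tilde O\Big(\big(d\kappa^{1/3}+d^{5/6}\kappa^{1/2}\big)\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\Big)$$
*queries. With probability at least $1-\delta$ it returns $(x,y)\in\mathcal Z$ with $\|\mathcal G(x,y)\|\le\epsilon$ and $\|\mathcal G(x,y^*(x))\|\le\epsilon$.*

**Proof:** See Appendix B.9. $\square$

**Remark 1.** The second guarantee is stationarity for $h$ itself. For $d\ge\kappa$, the whole budget of a proximal step would buy only $\tilde O(\kappa^{1/3})$ finite-difference gradients, while the FO method uses $\tilde O(\sqrt\kappa)$.

**Remark 2.** Given the projections, the number of arithmetic operations is polynomial. The algorithm stores two $d\times d_y$ matrices. Its constants are far from practical.

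**Remark 3.** We prove no matching lower bound and do not claim that the exponent $1/3$ is optimal. The objective is deterministic, and noisy values are not covered.

## 6 Applications

**Concave inner problems.** Regularization transfers the saving to the accuracy exponent. The comparison is $\tilde O(d\epsilon^{-5/2})$, obtained from Lin et al. (2020) with finite differences.

**Corollary 1.** *Replace strong concavity in A1 by concavity, and fix $L,R,\Delta$. For $\epsilon\le LR$, a point with $\|\mathcal G\|\le\epsilon$ can be found with probability at least $1-\delta$ using $\tilde O(d\epsilon^{-7/3}+d^{5/6}\epsilon^{-5/2})$ queries.*

**Proof:** Subtract $\frac\gamma2\|y-y_0\|^2$ from $f$, where $y_0\in\mathcal Y$ and $\gamma=\epsilon/(2R)$. This changes $\mathcal G$ by at most $\epsilon/2$ and the initial gap by at most $\epsilon R/4$. The new condition number is at most $3LR/\epsilon$. Apply Theorem 2 with accuracy $\epsilon/2$. $\square$

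**Ensemble attacks.** In the ensemble attack of Liu et al. (2020), $f$ is linear in the weights $y$ up to a known regularizer. There, differences of $\nabla_yf$ reveal the Jacobian of the losses, as in derivative-free composite optimization (Grapiglia et al., 2016), and Lemma 4 is not needed. Theorem 2 shows that part of this benefit survives for every smooth objective that is strongly concave in $y$.

## 7 Conclusion

In a one-sided black box, the white-box side provably lowers the cost of the black-box side. In high dimension, the factor multiplying $d$ drops from $\sqrt\kappa$ to $\kappa^{1/3}$. Whether any positive power of $\kappa$ must multiply $d$ remains open.

# Appendix

## A The Cross-Min-Max Algorithm

One round proceeds as follows. The outer loops are given in B.8 and B.9.

1. Set $W_t=W'_t=0$ for $t\le0$. Draw $o$, and take the snapshots at times in $(-2P,0)$.
2. For $t=0,\dots,T-1$:
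   - If $t\equiv o\pmod P$, take a snapshot for each run.
   - For each run, draw $\xi_t$, query $\nabla_y\phi(x_t+\mu\xi_t,y_t)$, and form the prediction (5).
   - For each run, apply Lemma 1 to (6) with total variation error at most $1/(40T)$, and update by (4).
3. Return $z_T$. If the query budget set in B.7 runs out earlier, return $0$.

## B Detailed Convergence Analysis

### B.1 Table of Parameters and Preliminaries

| parameter | role | order |
|---|---|---|
| $\mu$ | smoothing in $x$ | $d^{-1/2}$ |
| $\sigma$ | noise level per coordinate | $d^{-1/2}\kappa^{-1/6}$ |
| $\eta$ | step size | $\kappa^{-4/3}$ |
| $P$ | snapshot period and lag of $a$ | $\kappa$ |
| $T$ | steps per round | $\kappa^{4/3}\ln(2\kappa)$ |

For $t\le T$ and $0\le i\le2P$, the choices (2) give
$$\begin{gathered}\lambda_t\ge c\eta,\qquad \lambda_T\le2c\eta,\qquad \lambda_t\le\lambda_{t-i}\le(1+i\eta)\lambda_t\le2\lambda_t,\\ 4\eta\sqrt\kappa\,\mu\le\sigma\sqrt{\lambda_t},\qquad \max\{2P\eta,\ \sigma^2d\}\le\kappa^{-1/3}.\end{gathered}\tag{7}$$
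In particular $\mathrm{Av}(1)\lesssim1$. If $q_t\ge0$ vanishes for $t\le0$, then
$$\mathrm{Av}(q_{t-i})\le2\,\mathrm{Av}(q_t).\tag{8}$$

The map $\xi\mapsto F_\xi(z)$ is $4\sqrt\kappa\mu$-Lipschitz. By (7), $\xi\mapsto S_\xi(W)$ is therefore $\sigma\sqrt{\lambda_t}$-Lipschitz. With $S=\mathbb ES_\xi$, this gives
$$\mathbb E\|S_\xi(W)-S(W)\|^2\le\lambda_t\sigma^2d.\tag{9}$$

Define $\mathcal E_\xi$ like $\mathcal E$, with $F_\xi$ in place of $F$. We claim that
$$\|F_\xi(z)-F_\xi(z')\|^2\le8\kappa\,\mathcal E_\xi(z,z').$$
By mollification we may take $\phi$ smooth. The Jacobian of $F_\xi$, averaged over the segment from $z'$ to $z$, has a symmetric part $B$ with $I\preceq B\preceq3\kappa I$ and a skew part of norm at most $\sqrt\kappa$. With $u=z-z'$, the left side is at most $2\|Bu\|^2+2\kappa\|u\|^2\le8\kappa\,u^\top Bu$, as claimed.

Let $W=(z,a)$, $W'=(z',a')$ and $r=\|(z-a)-(z'-a')\|$. Expanding the square gives
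$$\begin{aligned}\|S_\xi(W)-S_\xi(W')\|^2&\le\|W-W'\|^2-(2\eta-16\kappa\eta^2)\mathcal E_\xi(z,z')-\Big(\frac2P-\frac3{P^2}\Big)r^2\\&\le\|W-W'\|^2-\eta\,\mathcal E_\xi(z,z')-r^2/P\\&\le(1-\eta/3)\|W-W'\|^2.\end{aligned}\tag{10}$$
The last step uses $\eta\le1/P$ and $\|W-W'\|^2\le3\|z-z'\|^2+2r^2$. The same bounds hold for $S$ and $\mathcal E$.

### B.2 Proof of Lemma 1

Measure $\langle u,v\rangle$ within $1/2$ for $\lceil\log_2(1/\delta)\rceil$ independent standard Gaussian vectors $u$. Let $b$ be $2$ plus twice the largest absolute answer. Since $\Pr(|N(0,1)|<1/2)<1/2$, we have $b\ge\|v\|$ with probability at least $1-\delta$. Also $\mathbb Eb^2\lesssim1+\|v\|^2\ln(1/\delta)$.

Let $n=\lceil8b^2\ln(d/\delta)\rceil$. If $n\ge d$, measure every coordinate of $v$ within $\delta/d$ and add standard Gaussian noise.

Otherwise put $v'=v/\sqrt n$. Draw $u\sim N(0,I)$ and accept it with probability $\min\{1,e^{\langle u,v'\rangle-1}\}$. Repeat until $n$ vectors are accepted, and return their sum divided by $\sqrt n$.

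With exact measurements, an accepted vector has the law $N(v',I)$ reweighted by $\min\{1,e^{1-\langle u,v'\rangle}\}$. When $b\ge\|v\|$, its total variation distance from $N(v',I)$ is at most
$$\Pr_{u\sim N(v',I)}(\langle u,v'\rangle>1)\le\exp\big(-1/(8\|v'\|^2)\big)\le\delta/d.$$
Measuring $\langle u,v'\rangle$ within $\delta/d$ changes the density by a factor between $e^{-2\delta/d}$ and $e^{2\delta/d}$. Since $n<d$, the output is within $C\delta$ of $N(v,I)$.

Each trial is accepted with probability at least $e^{-2}/2$, whatever $v'$ is. So both cases use $O(n)$ measurements in expectation, given $b$. $\square$

### B.3 Proof of Lemma 2

Let $z^g$ be the saddle point of $g$ on $\mathcal Z$. Strong convexity and concavity give
$$\|z^g-z^*\|^2\le\big[\phi(x^g,y^*)-\phi(x^*,y^g)\big]+\big[g(x^*,y^g)-g(x^g,y^*)\big].$$
Since $0\le g-\phi\le\frac32\mu^2d$, it follows that $\|z^g-z^*\|\le2c$.

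The point $W^g=(z^g,z^g)$ is fixed by $\Pi\circ S$, and $\|W^g\|^2\le8$. Put $m_t=\mathbb E\|W_t-W^g\|^2$. The noise terms have conditional mean zero, so (9) and (10) give
$$\mathbb E\|U_t-W^g\|^2\le(1-\eta/3)m_t+2\lambda_t.$$
By convexity of the squared norm,
$$m_{t+1}\le(1-\lambda_t)(1-\eta/3)m_t+10\lambda_t.$$
Induction gives $m_t\le10$, which yields the moment bounds. Since $\lambda_{t+1}\ge(1-\eta/4)\lambda_t$, induction also gives $m_t\le120\lambda_t/\eta$. Hence $m_T\le240c$, and Markov's inequality gives $\Pr(\|z_T-z^g\|>1/10)\le1/20$. Note that $1/10+2c\le1/8$.

Finally, compare the trajectories generated by two input sequences. By (10) and the Lipschitz bound before (9),
$$\|W_{t+1}-W'_{t+1}\|\le(1-\lambda_t)\|W_t-W'_t\|+\sigma\sqrt{\lambda_t}\big(\|\xi_t-\xi'_t\|+\|\omega_t-\omega'_t\|\big).$$
Convexity of the square turns this into
$$\|W_{t+1}-W'_{t+1}\|^2\le\|W_t-W'_t\|^2+2\sigma^2\big(\|\xi_t-\xi'_t\|^2+\|\omega_t-\omega'_t\|^2\big).$$
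Summing over $t$ proves the Lipschitz claim. $\square$

### B.4 Proof of Lemma 3

**Comparison with a delayed process.** For $0\le i\le2P$, let $W^\circ$ follow (4) with $\lambda_{t-i}$ in place of $\lambda_t$. Then $W^\circ_t$ has the law of $W_{t-i}$. We use two couplings:

- (I) $W$ and $W^\circ$ have independent inputs. Put $b=\kappa^{-1/3}$.
- (II) $i=1$, and both use the same $\xi_t,\omega_t$ at each step $t$. Put $b=\eta^2$.

Define
$$m_t=\mathbb E\|W_t-W^\circ_t\|^2,\qquad Q_t=\mathbb E\Big[\eta\,\mathcal E(z_t,z_t^\circ)+\tfrac1P\|(z_t-a_t)-(z^\circ_t-a^\circ_t)\|^2\Big].$$
By (10), $0\le Q_t\le m_t$. In both couplings,
$$\mathbb E\|U_t-U^\circ_t\|^2\le m_t-Q_t+6\lambda_tb.$$
For (I), apply (10) to $S$. By (9), the noise adds at most $2(\lambda_t+\lambda_{t-i})\sigma^2d$. For (II), apply (10) to $S_{\xi_t}$. The noise adds $(\sqrt{\lambda_{t-1}}-\sqrt{\lambda_t})^2\sigma^2d$. By (7), each addition is at most $6\lambda_tb$.

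Next,
$$W_{t+1}-W^\circ_{t+1}=(1-\lambda_t)(U_t-U^\circ_t)+\lambda_t\cdot\frac{\lambda_{t-i}-\lambda_t}{\lambda_t}\,U^\circ_t.$$
The fraction is at most $i\eta\le\sqrt b$. Convexity and Lemma 2 give
$$m_{t+1}\le(1-\lambda_t)(m_t-Q_t)+Cb\lambda_t.$$
Since $m_0=0$, we get $m_t\le Cb$. We also get $Q_t\le m_t-m_{t+1}+Cb\lambda_t$. As $1/\lambda_t$ is nondecreasing, summation by parts yields
$$\sum_{t=0}^{T-1}Q_t/\lambda_t\le Cb\,(1/\lambda_T+T)\lesssim bT.$$
Therefore
$$m_t\lesssim b,\qquad \mathrm{Av}(Q_t)\lesssim\eta b.\tag{11}$$

**First claim.** Coupling (I) gives $\mathrm{Av}(\mathbb E\,\mathcal E(z_t,z'_{t-i}))\lesssim\kappa^{-1/3}$ for every $0\le i\le2P$. By (8) and the symmetry of $\mathcal E$, the same bound holds for each of the at most nine terms in the definition of $w_t$.

**Second claim.** Let $s_t=\bar z_t-\bar z_{t-1}$, $s^a_t=\bar a_t-\bar a_{t-1}$ and $r_t=\|s_t-s^a_t\|$. Coupling (II), (11) and Jensen's inequality give
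$$\|s_t\|+\|s^a_t\|\lesssim\eta,\qquad \mathrm{Av}(r_t^2)\lesssim P\eta^3.$$
Put $u_t=\bar a_t+(\bar z_t-\bar a_t)/P$. By (4), $s^a_{t+1}=(\bar z_t-\bar a_t)/P-\lambda_tu_t$. We have $\|u_t\|\lesssim1$, $\|u_t-u_{t-1}\|\lesssim\eta$ and $\lambda_{t-1}-\lambda_t\le\eta\lambda_t$. Hence
$$\|s^a_{t+1}-s^a_t\|\le r_t/P+C\lambda_t\eta.$$

Now write
$$\mathcal D_t\bar z=\sum_{i=0}^{j-1}s_{t-i}-\theta\sum_{i=j}^{j+P-1}s_{t-i}.$$
The coefficients sum to zero, so we may subtract $s^a_t$ from every term. This gives
$$\|\mathcal D_t\bar z\|\le\sum_{i=0}^{2P-1}\|s_{t-i}-s^a_t\|\le3\sum_{i=0}^{2P-1}r_{t-i}+CP^2\lambda_t\eta.$$
We also have $\|\mathcal D_t\bar z\|\lesssim P\eta$ directly. Since $\min\{P^2\lambda_t\eta,P\eta\}^2\le P^3\eta^2\lambda_t$, the two bounds together give
$$\|\mathcal D_t\bar z\|^2\lesssim P\sum_{i=0}^{2P-1}r_{t-i}^2+P^3\eta^2\lambda_t.$$
By (8) and (7), $\mathrm{Av}(\|\mathcal D_t\bar z\|^2)\lesssim(P\eta)^3\le1/\kappa$. $\square$

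### B.5 Proof of Lemma 4

For a function $K$ of $u=(\xi,\omega)$, write $K_t(u)=\mathbb EK(\sqrt t\,u+\sqrt{1-t}\,u')$ with $u'$ standard Gaussian. For $t<1$, the function $H_t$ satisfies the hypotheses and has the same mean as $H$. It converges to $H$ in $L^2$ as $t\to1$. So we may assume that $H$ is smooth with derivatives of polynomial growth. Its mixed Hessian $M=\nabla_\xi\nabla_\omega^\top H$ then has operator norm at most $\Lambda$.

**Step 1: $\|\mathbb EM\|_F^2\le4\Lambda\,\mathbb EH$.** Let $\Gamma\in\mathbb R^{d\times n}$ have operator norm at most $1/2$. With $\zeta,\zeta',\omega$ independent and standard Gaussian, put
$$\xi_\Gamma=\Gamma\omega+(I/2-\Gamma\Gamma^\top)^{1/2}\zeta+\zeta'/\sqrt2.$$
Then $\xi_\Gamma$ is standard Gaussian and has cross-covariance $\Gamma$ with $\omega$. The inequality $(\sqrt p-\sqrt q)^2\le|p-q|$ gives $\mathbb E\|\xi_\Gamma-\xi_0\|^2\le2\|\Gamma\|_F^2$.

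Let $m(\Gamma)=\mathbb EM(\xi_\Gamma,\omega)$. Gaussian integration by parts gives
$$m(\Gamma)=\sqrt2\,\mathbb E\big[\zeta'\,\nabla_\omega H(\xi_\Gamma,\omega)^\top\big].$$
The coordinates of $\zeta'$ are orthonormal in $L^2$. By Bessel's inequality,
$$\|m(\Gamma)-m(0)\|_F^2\le2\,\mathbb E\|\nabla_\omega H(\xi_\Gamma,\omega)-\nabla_\omega H(\xi_0,\omega)\|^2\le4\Lambda^2\|\Gamma\|_F^2.$$
The Gaussian interpolation formula reads $\frac{d}{ds}\mathbb EH(\xi_{s\Gamma},\omega)=\langle\Gamma,m(s\Gamma)\rangle$. Integrating over $[0,1]$,
$$0\le\mathbb EH(\xi_\Gamma,\omega)\le\mathbb EH+\langle\Gamma,m(0)\rangle+\Lambda\|\Gamma\|_F^2.$$
The choice $\Gamma=-m(0)/(2\Lambda)$ is admissible and proves Step 1.

**Step 2: all scales.** Fix $u$ and apply Step 1 to $u'\mapsto H(\sqrt t\,u+\sqrt{1-t}\,u')$. Its mixed Hessian is bounded by $(1-t)\Lambda$ and has mean $(1-t)M_t(u)$. Thus $\|M_t(u)\|_F^2\le4\Lambda H_t(u)/(1-t)$. Since $M_t$ has rank at most $d$,
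$$\mathbb E\|M_t\|_F^2\le\min\Big\{\frac{4\Lambda\,\mathbb EH}{1-t},\ \Lambda^2d\Big\}.$$
Let $H^{jk}$ be the Hermite component of $H$ of degree $j$ in $\xi$ and $k$ in $\omega$. Then
$$N=\sum_{j,k\ge1}H^{jk},\qquad \mathbb E\|M_t\|_F^2=\sum_{j,k\ge1}jk\,t^{j+k-2}\,\mathbb E(H^{jk})^2.$$
Because $jk\ge j+k-1$, we obtain $\mathbb EN^2\le\int_0^1\mathbb E\|M_t\|_F^2\,dt$. Splitting the integral at $1-\tau$ completes the proof. $\square$

### B.6 Proof of Lemma 5

Put $b(\xi)=\nabla_y\phi(x'+\mu\xi,y')$. For fixed $v\in\mathbb R^{d_y}$ and $e\in\mathbb R^d$, let $q(\xi)=\langle b(\xi),v\rangle/\mu-\langle e,\xi\rangle$. By (3),
$$\|\hat Av-e\|^2=\frac1{\chi^2}\sum_{i=1}^d\Big(\frac{q(\chi u_i)-q(-\chi u_i)}2\Big)^2.$$
Without the conditioning, each $\chi u_i$ is standard Gaussian. The event $\chi^2\ge d/4$ has probability at least $3/16$ by the Paley–Zygmund inequality. The odd part of $q$ has second moment at most $\mathrm{Var}\,q$. Hence
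$$\mathbb E\|\hat Av-e\|^2\le22\,\mathrm{Var}_\xi\big(\langle b(\xi),v\rangle/\mu-\langle e,\xi\rangle\big).\tag{12}$$
For $e=0$, the Gaussian Poincaré inequality bounds this variance by $\kappa\|v\|^2$. This is the first claim.

For the second claim, write $y=y(\omega)$ with $\omega$ standard Gaussian, and set
$$H(\xi,\omega)=\phi(x'+\mu\xi,y')+\langle b(\xi),y-y'\rangle-\phi(x'+\mu\xi,y).$$
By concavity, $H\ge0$. The gradient of this expression in $y$ is $2\sqrt\kappa\mu$-Lipschitz in $\xi$. So Lemma 4 applies with $\Lambda=3\kappa^{1/3}\mu^2\ge2\sqrt\kappa\mu\cdot\sqrt2\sigma$.

Convexity and concavity of $g$ give
$$\begin{aligned}\langle F(z),z-z'\rangle&\ge g(x,y')-g(x',y),\\ -\langle F(z'),z-z'\rangle&\ge g(z')-g(x,y')+\langle\nabla_yg(z'),y-y'\rangle.\end{aligned}$$
Their sum says that $\mathcal E(z,z')\ge\mathbb E_\xi H$. Lemma 4 with $\tau=1/\kappa$ therefore yields
$$\mathbb EN^2/\mu^2\lesssim1+\kappa^{1/3}\ln(\kappa)\,\mathbb E\,\mathcal E(z,z').\tag{13}$$

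Now fix $\omega$, and define
$$\psi(\xi)=\phi(x'+\mu\xi,y)-\mathbb E_\omega\phi(x'+\mu\xi,y),\qquad e=G(x',y)-\mathbb E_\omega G(x',y).$$
Then
$$\langle b(\xi),y-\bar y\rangle=(H-\mathbb E_\omega H)+\psi.$$
The gradient $\nabla\psi$ is $6\mu^2$-Lipschitz and has mean $\mu e$. By the Poincaré inequality,
$$\mathrm{Var}_\xi(\psi-\mu\langle e,\xi\rangle)\le\mathbb E_\xi\|\nabla\psi-\mu e\|^2\le36\mu^4d.$$
Also $\mathbb E_\omega\mathrm{Var}_\xi(H-\mathbb E_\omega H)=\mathbb EN^2$. Apply (12) with $v=y-\bar y$ and average over $\omega$:
$$\mathbb E\|\hat A(y-\bar y)-e\|^2\lesssim\mathbb EN^2/\mu^2+\mu^2d.$$
Finally,
$$\mathbb E\|G(z)-\mathbb EG(z)-e\|^2\le9\,\mathbb E\|x-x'\|^2\le9\,\mathbb E\,\mathcal E(z,z').$$
Together with (13), these two bounds prove the claim. $\square$

### B.7 Proof of Lemma 6

**An ideal execution.** Consider the algorithm without a query budget, modified as follows. After each call to Lemma 1, replace its output by an exact sample of $N(v_t,I)$, maximally coupled with that output given the past. With probability at least $19/20$, none of the $2T$ outputs changes.

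In this execution each noise vector is standard Gaussian conditionally on everything before its call. So the noise vectors, the vectors $\xi_t,\xi'_t$, the offset $o$ and the randomness in (3) are mutually independent. In particular, the two runs are independent copies of (4), even though each supplies predictions to the other.

**Prediction error.** Fix $t$, condition on $o$, and let $k=t-j$ and $\hat A=\hat A(z'_k)$. For every $\xi$,
$$\|\nabla_x\phi(x+\mu\xi,y)-G(z)\|\le3\mu(\|\xi\|+\sqrt d).$$
Put $\bar G_l=\mathbb EG(z_l)$ and $V_l=G(z_l)-\bar G_l-\hat A(y_l-\bar y_l)$. By (5) and (6), up to a term with second moment $O(1)$,
$$e_t=\mathcal D_tV-\hat A\,\mathcal D_t\bar y+\mathcal D_t\bar G.$$
Condition on $z'_k$ and apply Lemma 5. This bounds the first two terms:
$$\mathbb E\|\mathcal D_tV\|^2\lesssim1+\kappa^{1/3}\ln(2\kappa)\,w_t,\qquad \mathbb E\|\hat A\,\mathcal D_t\bar y\|^2\lesssim\kappa\|\mathcal D_t\bar z\|^2.$$

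For the third term, let $\pi$ be any law on $\mathcal Z$, with mean $\bar z_\pi$. For every point $u$,
$$0\le\mathbb E_{z\sim\pi}\,\mathcal E(z,u)=\tfrac12\mathbb E_{\pi\otimes\pi}\mathcal E+\langle\mathbb E_\pi F-F(u),\bar z_\pi-u\rangle.$$
Take $u=\bar z_\pi+(e/6,0)$, where $e=\mathbb E_\pi G-G(\bar z_\pi)$. Since $G$ is $3$-Lipschitz in $x$, we obtain
$$\|\mathbb E_\pi G-G(\bar z_\pi)\|^2\le6\,\mathbb E_{\pi\otimes\pi}\mathcal E.\tag{14}$$
Apply (14) to the law of $z_k$, and to the mixture $(\mathrm{law}(z_t)+\theta\,\mathrm{law}(z_{k-P}))/(1+\theta)$. In both cases the right side is at most $6w_t$. The means of these two laws differ by $\mathcal D_t\bar z/(1+\theta)$, and their averages of $G$ differ by $\mathcal D_t\bar G/(1+\theta)$. As $G$ is $4\sqrt\kappa$-Lipschitz,
$$\|\mathcal D_t\bar G\|^2\lesssim w_t+\kappa\|\mathcal D_t\bar z\|^2.$$

Altogether,
$$\mathbb E\big[\|e_t\|^2\mid o\big]\lesssim1+\kappa^{1/3}\ln(2\kappa)\,w_t+\kappa\|\mathcal D_t\bar z\|^2.$$
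For each $t$, the lag $j$ is uniform on $\{0,\dots,P-1\}$. Averaging Lemma 3 over $j$ gives $\mathrm{Av}(\mathbb E\|e_t\|^2)\lesssim\ln(2\kappa)$.

**Cost.** By (6),
$$\sum_{t=0}^{T-1}\mathbb E\|v_t\|^2=\frac{\eta T}{\sigma^2}\,\mathrm{Av}(\mathbb E\|e_t\|^2)\lesssim d\kappa^{1/3}\ln^2(2\kappa).$$
The snapshots cost $O(dT/P)$ queries, and the ascent steps cost $O(T)$. By Lemma 1, the expected total for both runs is at most $C(d+\kappa)\kappa^{1/3}\ln^4(2d\kappa)$. Set the budget to $20$ times this bound.

The round can fail only if the coupling fails, the ideal execution exceeds the budget, or the ideal execution ends with $\|z_T-z^*\|>1/8$. Each event has probability at most $1/20$. $\square$

### B.8 Proof of Theorem 1

**Restarts.** Suppose we hold a point of $\mathcal Z$ within $\rho'$ of $z^*$. Rescale, and run $O(\ln(2/\delta'))$ independent rounds. With probability at least $1-\delta'$, more than half of the outputs lie within $\rho'/8$ of $z^*$. On this event some output is within $\rho'/4$ of more than half of the outputs, and any such output is within $\rho'/2$ of $z^*$. Select one and repeat. By a union bound, we reach accuracy $\zeta$ with
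$$\tilde O\big((d+\kappa)\kappa^{1/3}\big)\tag{15}$$
queries. This proves the theorem for $\kappa\le d$.

**The case $\kappa>d$.** Put $\tau=\kappa/d$. For $v\in\mathbb R^{d_y}$, let $z(v)=(x(v),y(v))$ be the saddle point of $\phi-\frac\tau2\|y-v\|^2$ on $\mathcal Z$. In the variable $\sqrt{1+\tau}\,y$, this function belongs to $\mathcal F(d+1)$. By (15), we can approximate $z(v)$ with $\tilde O(d^{4/3})$ queries.

The function $\psi(y)=-\min_{x\in\mathcal X}\phi(x,y)$ is $1$-strongly convex. Its Moreau envelope
$$\Psi(v)=\min_{y\in\mathcal Y}\Big\{\psi(y)+\frac\tau2\|y-v\|^2\Big\}$$
is $\frac12$-strongly convex and is minimized at $y^*$. Its gradient $\nabla\Psi(v)=\tau(v-y(v))$ is $\tau$-Lipschitz.

We use Proposition 4 of Schmidt et al. (2011). For a function with these constants, it implies that Nesterov's accelerated method with gradient errors of norm at most $e$ satisfies
$$\sqrt{\Psi(v_k)-\min\Psi}\le(1-q)^{k/2}\sqrt{2(\Psi(v_0)-\min\Psi)}+4e/q,\qquad q=(2\tau)^{-1/2}.$$
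Start from $v_0\in\mathcal Y$, so that $\Psi(v_0)-\min\Psi\le\tau\rho^2/2$, and take $e=q\zeta/(32\tau)$. After $\tilde O(\sqrt\tau)$ iterations we have a point $v$ with $\|v-y^*\|\le\zeta/(2\tau)$.

Since $z(y^*)=z^*$, strong monotonicity gives $\|z(v)-z^*\|\le\tau\|v-y^*\|\le\zeta/2$. One more solve, to accuracy $\zeta/2$, produces the output. Divide the failure probability $\delta$ among the solves. The total cost is $\tilde O(\sqrt{\kappa/d}\;d^{4/3})=\tilde O(d^{5/6}\kappa^{1/2})$. $\square$

### B.9 Proof of Theorem 2

Put $\ell=2L+2/\alpha+2/\beta$, which is a Lipschitz constant of $\mathcal G$. Let $\zeta=\epsilon/(10\kappa\ell)$ and $K=\lceil16L\Delta/\epsilon^2\rceil$.

For $k=0,\dots,K-1$, let $\hat z_k=(\hat x_k,y^*(\hat x_k))$ be the saddle point of $f+L\|x-x_k\|^2$ on $\mathcal Z$. The rescaled function
$$L^{-1}f(x,\sqrt\kappa\,y)+\|x-x_k\|^2$$
belongs to $\mathcal F(\kappa)$. So Theorem 1, with failure probability $\delta/K$, gives $z_{k+1}=(x_{k+1},y_{k+1})\in\mathcal Z$ with $\|z_{k+1}-\hat z_k\|\le\zeta$. Return the $z_{k+1}$ that minimizes $\|x_{k+1}-x_k\|$. The number of queries is as claimed.

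Assume all solves succeed. The envelope $h_L(u)=\min_{x\in\mathcal X}\{h(x)+L\|x-u\|^2\}$ satisfies
$$h_L(x_{k+1})\le h(\hat x_k)+L\zeta^2=h_L(x_k)-L\|\hat x_k-x_k\|^2+L\zeta^2.$$
Also $h_L(x_0)-h_L(x_K)\le\Delta$. Hence some $k$ has $\|\hat x_k-x_k\|\le\sqrt{\Delta/(LK)}+\zeta$. The selected index therefore has $\|\hat x_k-x_k\|\le\sqrt{\Delta/(LK)}+3\zeta$.

At $\hat z_k$ the second block of $\mathcal G$ vanishes, and
$$\hat x_k=\mathrm{proj}_{\mathcal X}\big(\hat x_k-\alpha\nabla_xf(\hat z_k)-2\alpha L(\hat x_k-x_k)\big).$$
Since projection is nonexpansive,
$$\|\mathcal G(\hat z_k)\|\le2L\|\hat x_k-x_k\|\le\epsilon/2+6L\zeta.$$
The map $y^*$ is $\kappa$-Lipschitz, so both $z_{k+1}$ and $(x_{k+1},y^*(x_{k+1}))$ lie within $2\kappa\zeta$ of $\hat z_k$. At either point,
$$\|\mathcal G\|\le\epsilon/2+6L\zeta+2\kappa\ell\zeta\le\epsilon.\qquad\square$$
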